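# A Sharp Round Law for Feature Learning in Moment-Constrained Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust regression for off-policy evaluation keeps the models that match a list of logged feature moments, up to a slack, and guards against the worst of them. We determine how much can be gained by learning the features. We study deterministic procedures that choose features in rounds, set their slacks by a Bernstein union bound, and must succeed for all moment estimates within those slacks.

Take any loss, and any model whose densities are at most $A$ relative to a known distribution. We prove that $k\le\log n$ rounds at sample size $n$ do as well as arbitrarily many rounds at sample size $n^{k/(k+1)}$, up to a factor $O(k^2\log(An)\log\log n)$. The model may be nonconvex and the logging policy unknown. The exponent is optimal for every $k$, even for a convex reward class. For bounded $A$, it follows that $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient to lose only a polylogarithmic factor.

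For convex classes of Bernoulli rewards with means in $[1/4,3/4]$, a known logging distribution and a squared seminorm loss, the guarantee also holds against the minimax risk of all estimators, up to logarithms. The results are statistical: the algorithm is not computationally efficient.

## 1 Introduction

In a contextual bandit, each logged record reveals the reward of only one action. Off-policy evaluation (OPE) asks what a different policy would have earned. The direct method answers with a fitted reward model, and doubly robust methods correct that answer with importance weights (Dudík et al., 2011). Both need a reward model that is accurate on the actions of the target policy.

Liu et al. (2019) treat this need as a covariate shift problem and apply robust regression. They form the set $\Gamma$ of reward laws whose feature moments agree with the log, and minimize the worst target loss over $\Gamma$. Earlier robust regression used fixed features (Chen et al., 2016). Liu et al. learn the features with a neural network, so that the constraints change as the fit changes.

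Their bounds do not say which features to use or whether learning them is necessary. These questions are separate from optimization. Even with unlimited computation, each additional feature forces wider slacks, and features that are useful near one fit may be useless near another. We ask how much data is saved by revising the features, and how often they must be revised.

Our contributions are as follows, all in the moment model of Section 2.

- We give an algorithm that reduces any number of rounds to $k$ rounds. It raises the sample size from $N$ to $N^{1+1/k}$, up to logarithmic factors. It applies to every loss and every model with bounded densities (Theorem 1).
- We prove that the exponent $1+1/k$ is optimal for every $k$, both for reward regression and for estimating a policy's value (Theorem 2). In particular, fixed features can require the square of the sample size that two rounds require.
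- For convex Bernoulli reward classes with means in $[1/4,3/4]$ and a known logging distribution, we show that unlimited rounds are nearly minimax among all estimators, in every seminorm. Logarithmically many rounds are therefore nearly minimax as well (Theorem 3).

## 2 Preliminaries

### 2.1 Off-Policy Evaluation for Contextual Bandits

A record is $Z=(x,a,r)$. The context $x$ is random, the action $a$ is drawn from a logging policy $p(\cdot|x)$, and the reward $r$ has conditional mean $f(x,a)$. Write $P$ for the law of $Z$ and $P\phi=E_P[\phi(Z)]$. The value of a target policy $\pi$ is $V^\pi=E_\pi f$, where $E_\pi$ averages over contexts and over actions drawn from $\pi$.

A *model* $\mathcal M$ is a set of laws $P$. A *task* is a set of outputs $y$ together with a function $\mathrm{loss}(y,P)$. Examples are the value error $(y-V^\pi)^2$, the target regression error $E_\pi(y-f)^2$, and the relative log loss of Liu et al. If several environments produce the same $P$, the loss is the worst over them.

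**Assumption 1.** There is a known probability measure $\nu$ such that $dP/d\nu\le A$ for every $P\in\mathcal M$.

With a known context distribution, $K$ actions and binary rewards, this holds with $A=2K$. It places no restriction on the logging policy, the reward class or the overlap. Unit-variance Gaussian rewards with means in $[0,1]$ give $A=O(K)$. An unknown context distribution on a finite set $\mathcal X$ multiplies $A$ by $|\mathcal X|$. Only $\log A$ enters our bounds.

Throughout, $C$ denotes a universal constant whose value may change.

### 2.2 Robust Regression

A *constraint* is a pair $(\phi,\ell)$, where $\phi$ is a measurable feature of $Z$ with values in $[-1,1]$ and $\ell\ge1$ is its *level*. An answer $c$ to this constraint is *$n$-accurate for $P$* if

$$|c-P\phi|\le\sqrt{\frac{\ell\,P\phi^2}{n}}+\frac{\ell}{n}.\tag{1}$$

Up to constants, this is the Bernstein slack for $n$ records and failure probability $e^{-\ell}$.

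Given constraints and their answers, let $\Gamma$ be the set of $P\in\mathcal M$ for which all the answers are accurate. Robust regression solves

$$\inf_y\ \sup_{P\in\Gamma}\ \mathrm{loss}(y,P).\tag{2}$$

This is the game of Liu et al., with a general model and loss and with slacks calibrated to the sample size.

### 2.3 Rounds of Feature Learning

A *$k$-round procedure with budget $n$* is a deterministic rule of the following form. In each of at most $k$ rounds it names finitely many constraints, which may depend on earlier answers, and receives their answers. It then produces an output. On every sequence of answers, its constraints must satisfy the union bound

$$\sum e^{-\ell}\le1.\tag{3}$$

Its *risk* is the supremum of its loss over $P\in\mathcal M$ and over all answer sequences that are $n$-accurate for $P$. For given constraints, the best final step is therefore to solve (2).

Let $\mathcal R_k(n)$ be the infimum of the risk over such procedures, and let $\mathcal R_\infty(n)=\inf_k\mathcal R_k(n)$. The case $k=1$ is robust regression with fixed features. The benchmark $\mathcal R_\infty$ covers any training method that reads the log through bounded averages and tolerates the errors in (1). It does not charge for reusing data across rounds.

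A procedure with few rounds can be run on an actual log at little cost.

**Lemma 1.** *Let $0<\delta<1$. Given $k\lceil2n\log(6k/\delta)\rceil$ independent records, one can answer a $k$-round procedure with budget $n$ so that, with probability at least $1-\delta$, all answers are $n$-accurate.*

The proof is in Appendix A.

## 3 Robust Regression with Few Rounds

### 3.1 Feature Learning as Path Search

Fix a procedure $\mathsf B$ with budget $N$ and any number of rounds. We imitate it by searching for a synthetic distribution that answers all its questions accurately. Set

$$L=\log(An),\qquad I=\lceil\log_2(4\sqrt n)\rceil,\qquad \Lambda=\log\big(8k(I+1)\big).$$

**References.** A *reference* is a measurable function $z$ of the record with values in $[1/n,A]$. It need not integrate to one. We can run $\mathsf B$ without data by answering each feature $\phi$ with $\int\phi z\,d\nu$. Let $\mathcal S(z)$ be the constraints asked in this run. We say that $z$ *serves* $P$ if all of these answers are $N$-accurate for $P$.

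Progress toward $P$ is measured by

$$\Phi_P(z)=\int z\,d\nu-P\log z .$$

**Paths.** A *path* from $z_0$ is a finite sequence of steps $z_0,z_1,\dots,z_s$ of two kinds.

- An *update* sets $z_{i+1}$ to $z_i(1+\beta\phi)$, clipped to $[1/n,A]$. Here $(\phi,\ell)\in\mathcal S(z_i)$ and $\beta\in\{\pm2^{-1},\dots,\pm2^{-I}\}$. It costs $\ell+\Lambda$.
- A *midpoint* sets $z_{i+1}=(z_i+z_{i-d})/2$ for some $1\le d\le i$. It costs $d\Lambda$.

Write $H(\gamma)$ for the total cost of a path $\gamma$ and $z_\gamma$ for its endpoint. The empty path has cost zero. Paths can be concatenated, and their costs add.

If $z$ does not serve $P$, then some update decreases $\Phi_P$. Making one update per round can take on the order of $N$ rounds. Our algorithm chooses a whole path in each round. Its choice is imprecise, but the correction needed in the next round is shorter by a factor of $n^{1/(k+1)}$.

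### 3.2 Learning Algorithm

Set

$$b=n^{1/(k+1)},\qquad \lambda_j=\frac{162\,j^2(b+1)L}{n}.$$

> **Algorithm 1: Robust regression with $k$ rounds of feature learning**
>
> Start from $w_0\equiv1$ and $\Gamma_0=\mathcal M$. For $j=1,\dots,k$:
>
> 1. For every nonempty path $\gamma$ from $w_{j-1}$ and every earlier point $v$ on it, put $\phi=L^{-1}\log(z_\gamma/v)$. Ask for $\phi$ and $\phi^2$, both at level $2H(\gamma)$.
> 2. Let $\Gamma_j$ be the set of laws in $\Gamma_{j-1}$ for which these answers are $n$-accurate. Choose any $P_j\in\Gamma_j$.
> 3. Among all paths from $w_{j-1}$, choose $\gamma_j$ minimizing $\Phi_{P_j}(z_\gamma)+\lambda_jH(\gamma)$. Set $w_j=z_{\gamma_j}$.
>
> Return the output of $\mathsf B$ run on $w_k$, or any output whose worst loss over $\Gamma_k$ is no larger.

A constraint of level at least $n$ need not be asked, because the answer $0$ is accurate for every law. Only finitely many paths have cost below any given bound. Each round therefore asks finitely many constraints. Since $\Phi_{P_j}$ is bounded on references, the minimum in step 3 exists. If some $\Gamma_j$ is empty, the algorithm stops with an arbitrary output; this cannot happen with accurate answers.

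### 3.3 Upper Bound Analysis

**Theorem 1.** *Suppose Assumption 1 holds. Let $n\ge16$, $1\le k\le\log n$, and*

$$1\le N\le\frac{n^{k/(k+1)}}{C\,k^2\log(An)\log\log n}.\tag{4}$$

*For every procedure $\mathsf B$ with budget $N$, Algorithm 1 is a $k$-round procedure with budget $n$, and $w_k$ serves every $P\in\Gamma_k$. Consequently, for every loss,*

$$\mathcal R_k(n)\le\mathcal R_\infty(N).$$

The proof is in Appendix B. The comparison holds separately for each model and task, with no loss in accuracy.

Taking $k=\lfloor\log n/\log\log n\rfloor$ gives $n^{1/(k+1)}\le\log n$. That many rounds then match unlimited feature learning up to a factor $C\log^3(n)\log(An)$ in the budget. By Lemma 1, the benchmark $\mathcal R_\infty$ is attainable on real data with a further logarithmic overhead, even though its definition ignores data reuse.

### 3.4 Lower Bound Analysis

**Theorem 2.** *Let $k\ge1$ and $n\ge2^{k+1}$. There is a contextual bandit with binary rewards, $k+2$ actions, and known context distribution and logging policy, for which the following holds with $A=3/2$. Let $0<\alpha\le1/3$ and*

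$$N\ge C\,n^{k/(k+1)}\,\alpha^{-2}\log\frac{k+1}{\alpha}.$$

*(a) There are a convex reward class and a target policy, supported on logged actions, such that the loss $E_\pi(y-f)^2$ has*

$$\mathcal R_k(n)\ge\tfrac1{32},\qquad \mathcal R_{k+1}(N)\le\alpha .$$

*(b) There are a finite reward class and a target policy, which plays an unlogged action, such that the loss $(y-V^\pi)^2$ has*

$$\mathcal R_k(n)\ge\tfrac1{16},\qquad \mathcal R_{k+1}(N)=0 .$$

The proof is in Appendix C. In the construction, each action's reward identifies the features that are relevant to the next, more rarely logged, action.

Thus the exponent in Theorem 1 cannot be increased for any fixed $k$. If $k=o(\log n/\log\log n)$, the gap between $n$ and $N$ at constant $\alpha$ exceeds every power of $\log n$. This gives the round complexity stated in the abstract.

### 3.5 Minimax Analysis

We now compare robust regression with estimators that may use the raw log in any way. Suppose the law of $(x,a)$ is known and rewards are binary. Let $f$ belong to a convex class $\mathcal F$ of functions with values in $[1/4,3/4]$. Assumption 1 then holds with $A=3/2$.

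Let the loss be $\|y-f\|_\star^2$, where $\|\cdot\|_\star$ is any seminorm on a linear space containing $\mathcal F$. Possible choices for $\|g\|_\star^2$ include:

- $E_\pi g^2$, the target regression error;
- $\sup_{\pi\in\Pi}(E_\pi g)^2$, the error of the direct method over a policy class;
- $E_x\mathrm{Var}_{a\sim p}[(\pi/p)g]$, when defined, the excess variance of a doubly robust score whose reward model has error $g$.

Let $R^*(N)$ be the minimax expected loss over all estimators based on $N$ records.

**Theorem 3.** *In this setting, for every integer $N\ge2$,*

$$\mathcal R_\infty(2048N)\le C\log^2(N)\,R^*(N).$$

*Hence, if $n\ge16$, $1\le k\le\log n$ and $N=\lfloor n^{k/(k+1)}/(Ck^2\log n\log\log n)\rfloor\ge2$, then*

$$\mathcal R_k(n)\le C\log^2(n)\,R^*(N).$$

The proof is in Appendix D. No bound on $\pi/p$ is needed. The instance in Theorem 2(a) satisfies these hypotheses, so by Lemma 1 the exponent is optimal in this comparison too.

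## 4 Related Work

**Robust Regression and Covariate Shift:** The moment-constrained game comes from Liu and Ziebart (2014) and Chen et al. (2016). Liu et al. (2019) brought it to OPE with learned features. Setting slacks by concentration bounds goes back at least to Dudík et al. (2007).

The polyhedral estimates of Juditsky and Nemirovski (2020) are one-round procedures in linear observation models. They are efficiently computable, and near-minimax when the signal set and the dual unit ball of the loss are spectratopes. Theorem 2(a) shows that, in our model, one round cannot be near-minimax for all convex classes. Diakonikolas et al. (2025) separate single-shot from iterative moment methods for multi-index models.

**Statistical Queries and Adaptivity:** Our procedures are statistical query algorithms (Kearns, 1998), charged by sample size. Answering queries from a reference distribution and updating it after an error is the idea of Hardt and Rothblum (2010). Feldman (2017) uses it to characterize statistical query complexity, and this is the closest earlier general result.

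Counting update sequences, as in Dwork et al. (2015), gives essentially the case $k=1$ of Theorem 1. Dividing those sequences into $k$ blocks still requires a budget of order $N^2/k$. To our knowledge, the bound $N^{1+1/k}$ and its optimality are new. Our path penalty follows Barron and Cover (1991), and our use of midpoints is related to Audibert (2007).

Theorem 1 also bears on adaptive data analysis. Consider an analyst who asks $Q$ adaptive queries to additive accuracy $\alpha$. Bassily et al. (2016) answer these with $\tilde O(\sqrt{\log A}\,\log Q/\alpha^3)$ records on a domain of size $A$. Theorem 1 and Lemma 1 give $\tilde O(\log A\,\log Q/\alpha^2)$, but require the analyst's deterministic rule to be known.

Benefits of adaptivity under query or privacy limits were shown by Kasiviswanathan et al. (2011) and Dagan and Feldman (2020). Our lower bound is a form of pointer chasing (Nisan and Wigderson, 1993).

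**Minimax Estimation:** Rates under covariate shift are known for particular classes; see Ma et al. (2023) and Zamolodtchikov (2026). For general convex sets, Donoho (1994) treats a single linear functional, and Neykov (2023) treats Euclidean loss with direct observations. Chen et al. (2024) characterize decision problems with convex models up to polynomial factors. The half-space cover in Appendix D is modeled on Talagrand's (2010) notion of a small set.

## 5 Conclusion and Future Work

For moment-constrained OPE over models with bounded densities, $k$ rounds of feature learning retain an effective sample size of $n^{k/(k+1)}$, up to logarithms. No larger exponent holds in general. For the convex reward classes of Section 3.5, logarithmically many rounds make robust regression nearly minimax.

Three limitations remain. Algorithm 1 can use exponentially many features, and we do not show that gradient training of a network attains its guarantee. The lower bound applies to procedures that tolerate all answers satisfying (1), and does not cover methods that exploit exact empirical moments. Finally, the comparison with all estimators requires convexity and a known logging distribution, although Theorem 1 requires neither.

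## References

- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.
- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.
- Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U. and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *STOC*.
- Chen, F., Foster, D., Han, Y., Qian, J., Rakhlin, A. and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
- Chen, X., Monfort, M., Liu, A. and Ziebart, B. (2016). Robust covariate shift regression. *AISTATS*.
- Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
- Diakonikolas, I., Iakovidis, G., Kane, D. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
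- Dudík, M., Langford, J. and Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.
- Dudík, M., Phillips, S. and Schapire, R. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Feldman, V. (2017). A general characterization of the statistical query complexity. *COLT*.
- Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. arXiv:1803.06446.
- Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S. and Smith, A. (2011). What can we learn privately? *SIAM J. Comput.*
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*.
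- Liu, A., Liu, H., Anandkumar, A. and Yue, Y. (2019). Triply robust off-policy evaluation. arXiv:1911.05811.
- Liu, A. and Ziebart, B. (2014). Robust classification under sample selection bias. *NeurIPS*.
- Ma, C., Pathak, R. and Wainwright, M. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. arXiv:2205.02986.
- Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.
- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- Talagrand, M. (2010). Are many small sets explicitly small? *STOC*.
- Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

## Appendix A: Proof of Lemma 1

Use a fresh batch of $m=\lceil2n\log(6k/\delta)\rceil$ records in each round. Answer with empirical means rounded to multiples of $1/m$. The procedure then sees finitely many possible transcripts, so no measurability issue arises.

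For a constraint of level $\ell$, put $t=\ell+\log(2k/\delta)$. Since $\ell\ge1$, we have $t\le\ell\log(6k/\delta)$, and hence $2t/m\le\ell/n$. Condition on the earlier batches. By Bernstein's inequality, the error of the answer is at most

$$\sqrt{\frac{2tP\phi^2}{m}}+\frac{2t}{3m}+\frac1m\le\sqrt{\frac{\ell P\phi^2}{n}}+\frac\ell n,$$

except with probability $2e^{-t}=(\delta/k)e^{-\ell}$. By (3), each round fails with probability at most $\delta/k$. ∎

## Appendix B: Proof of Theorem 1

We have $L\ge2$ and $2\le\Lambda\le C\log\log n$. For a sufficiently large constant in (4),

$$n\ge16N\qquad\text{and}\qquad32\Lambda N\lambda_{k+1}<1.\tag{5}$$

**The budget.** The ratio of two references lies in $[e^{-L},e^L]$, so all features in step 1 take values in $[-1,1]$.

Apply (3) to $\mathsf B$. At the end of any path, the sum of $e^{-\text{cost}}$ over the possible next steps is at most

$$2Ie^{-\Lambda}+\sum_{d\ge1}e^{-d\Lambda}\le2(I+1)e^{-\Lambda}=\frac1{4k}.$$

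The sum of $e^{-H(\gamma)}$ over nonempty paths from a given point is therefore at most $\sum_{s\ge1}(4k)^{-s}\le1/k$.

A path with $s$ steps and cost $H$ has $2s\le H$. Its constraints contribute $2se^{-2H}\le e^{-H}$ to (3). Each round thus contributes at most $1/k$, and Algorithm 1 satisfies (3).

**Lemma 2.** *If $z$ does not serve $P\in\mathcal M$, then some update $u$ of $z$, of cost $H$, satisfies*

$$\Phi_P(z)-\Phi_P(u)>\lambda_{k+1}H.$$

*Proof.* Take a constraint $(\phi,\ell)\in\mathcal S(z)$ whose answer is inaccurate. Put

$$t=\ell/N,\qquad\sigma^2=P\phi^2,\qquad\Delta=P\phi-\int\phi z\,d\nu .$$

Then $|\Delta|>\sigma\sqrt t+t$.

Let $\beta_0=\frac12\min(1,\sqrt t/\sigma)$, with $\beta_0=1/2$ if $\sigma=0$. Since $1/(2\sqrt N)\le\beta_0\le1/2$, there is an allowed $\beta$ with the sign of $\Delta$ and $\beta_0/2<|\beta|\le\beta_0$. We have

$$|\beta|\sigma^2\le|\Delta|/2\qquad\text{and}\qquad\beta_0|\Delta|\ge t/2.$$

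Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

$$\Phi_P(z)-\Phi_P\big(z(1+\beta\phi)\big)\ge|\beta||\Delta|-\beta^2\sigma^2\ge\frac{|\beta||\Delta|}2\ge\frac t8 .$$

It remains to account for clipping. Let $D=dP/d\nu\le A$. The integrand $z-D\log z$ has derivative $1-D/z$ in $z$. This is nonnegative for $z\ge A$ and is always at most $1$. Clipping therefore increases $\Phi_P$ by at most $1/n$, which is at most $t/16$ by (5).

The update gains at least $\ell/(16N)$ and costs $\ell+\Lambda\le2\Lambda\ell$. The claim follows from (5). ∎

Now fix any $P_{k+1}\in\Gamma_k$. For the analysis only, define $\gamma_{k+1}$ and $w_{k+1}$ by applying step 3 once more, with $P_{k+1}$ and $\lambda_{k+1}$. Write $H_j=H(\gamma_j)$. For each $j\le k$, both $P_j$ and $P_{j+1}$ belong to $\Gamma_j$.

**Lemma 3.** *For $1\le j\le k$, we have $H_{j+1}\le H_j/b$.*

*Proof.* Write $P=P_j$, $P'=P_{j+1}$, $v=w_j$, $w=w_{j+1}$, $H=H_j$ and $H'=H_{j+1}$. We may assume $H'>0$. Define

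$$\phi=L^{-1}\log(w/v),\qquad g=\Phi_P(v)-\Phi_P(w),\qquad g'=\Phi_{P'}(v)-\Phi_{P'}(w).$$

Compare $\gamma_j$ with the concatenation $\gamma_j\gamma_{j+1}$, and compare $\gamma_{j+1}$ with the empty path. Their optimality gives

$$g\le\lambda_jH',\qquad g'\ge\lambda_{j+1}H'.\tag{6}$$

*The second moment is controlled by the gain.* We may extend $\gamma_{j+1}$ by a midpoint step back toward its starting point $v$. If $\gamma_{j+1}$ has $s$ steps, this costs $s\Lambda\le H'$. Hence

$$\Phi_{P'}(w)\le\Phi_{P'}\Big(\frac{v+w}2\Big)+\lambda_{j+1}H'.$$

Since $(v+w)/2=\sqrt{vw}\,\cosh(L\phi/2)$,

$$\Phi_{P'}\Big(\frac{v+w}2\Big)=\frac{\Phi_{P'}(v)+\Phi_{P'}(w)}2-P'\log\cosh(L\phi/2).$$

Together with (6), these give $P'\log\cosh(L\phi/2)\le3g'/2$.

We have $\log\cosh y\ge\frac14\min(y^2,|y|)$. As $L\ge2$ and $|\phi|\le1$, it follows that $\log\cosh(L\phi/2)\ge L\phi^2/8$. Therefore

$$L\,P'\phi^2\le12g'.\tag{7}$$

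*The two gains are close.* The concatenation $\gamma_j\gamma_{j+1}$ is a path from $w_{j-1}$ that passes through $v$ and ends at $w$. Round $j$ therefore constrained both $\phi$ and $\phi^2$ at level $2(H+H')$. Put

$$t=2(H+H')/n,\qquad\sigma^2=P\phi^2,\qquad\sigma'^2=P'\phi^2.$$

The same answers are accurate for $P$ and $P'$, and $\phi^4\le\phi^2$. Thus

$$\max\big\{|\sigma^2-\sigma'^2|,\ |P\phi-P'\phi|\big\}\le\sqrt t\,(\sigma+\sigma')+2t .$$

The bound on the first quantity forces $\sigma\le\sigma'+2\sqrt t$. Otherwise,

$$\sigma^2-\sigma'^2>2\sqrt t(\sigma+\sigma')>\sqrt t(\sigma+\sigma')+2t .$$

The bound on the second quantity and (7) now yield

$$g'-g=L(P'\phi-P\phi)\le2L\sqrt t\,\sigma'+4Lt\le7\sqrt{Lt\,g'}+4Lt .$$

*Conclusion.* Substitute $g\le\lambda_jH'$ and solve the quadratic inequality in $\sqrt{g'}$. This gives

$$\sqrt{g'}\le\sqrt{\lambda_jH'}+9\sqrt{Lt}.$$

Using the second part of (6),

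$$\big(\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j}\big)^2H'\le\frac{162L(H+H')}{n}.$$

By the definition of $\lambda_j$, this says $(b+1)H'\le H+H'$. ∎

**Completing the proof.** Let $D=dP_1/d\nu$. Pointwise, $z-D\log z\ge D-D\log D$. Comparing $\gamma_1$ with the empty path gives

$$\lambda_1H_1\le\Phi_{P_1}(1)-\Phi_{P_1}(w_1)\le\int D\log D\,d\nu\le\log A\le L .$$

So $H_1<n/b$. Lemma 3 then gives $H_{k+1}<n/b^{k+1}=1$.

Every nonempty path costs at least $\Lambda>1$, so $\gamma_{k+1}$ is empty. By its optimality and Lemma 2, $w_k$ serves $P_{k+1}$. Since $P_{k+1}$ was arbitrary, $w_k$ serves all of $\Gamma_k$.

The output of $\mathsf B$ run on $w_k$ therefore has loss at most the risk of $\mathsf B$, for every $P\in\Gamma_k$. With accurate answers, the true law belongs to $\Gamma_k$. Taking the infimum over $\mathsf B$ proves the theorem. ∎

## Appendix C: Proof of Theorem 2

**The bandit.** Put $b=n^{1/(k+1)}\ge2$ and $n_0=b^k=n^{k/(k+1)}$. The actions are $0,1,\dots,k+1$. Action $0$ is never logged. Action $j\ge1$ is logged with probability $p_j\propto b^{-j}$, independently of the context. Let $q_j=\sum_{i>j}p_i$. Then

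$$p_1\ge\tfrac12,\qquad n_0p_j\ge\tfrac12,\qquad q_j\le2p_j/b.$$

Take a rooted tree of depth $k+1$. Each node of depth $j-1$ has $M_j$ children, where $M_j=\lceil e^{nq_j}\rceil$ for $j\le k$ and $M_{k+1}=2$. For every $j$,

$$\log M_j\le4n_0p_j.\tag{8}$$

The context consists of independent uniform signs $x_u$, one for each node $u$. For a leaf $v$ whose ancestors at depths $1,\dots,k+1$ are $v_1,\dots,v_{k+1}=v$, define

$$f_v(x,j)=\tfrac12+\tfrac14x_{v_j}\qquad(1\le j\le k+1).$$

Set $f_v(x,0)=1/4$ if $v$ is a first child, and $f_v(x,0)=3/4$ otherwise.

For part (a), use the convex hull of the $f_v$ and let $\pi$ play action $k+1$. For part (b), use the $f_v$ themselves and let $\pi$ play action $0$.

Let $\nu$ be the record law in which all rewards are fair coins. In this appendix, norms and inner products are those of $L_2(\nu)$. For a node $u$ of depth $j$, put

$$h_u=\tfrac12\mathbf 1\{a=j\}(2r-1)x_u .$$

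These functions are orthogonal, have mean zero, and satisfy $\|h_u\|^2=p_j/4$.

For a node $v_j$, let $P_{v_j}$ have density $1+\sum_{i\le j}h_{v_i}$. For a leaf $v$, this is the record law of $f_v$. All these densities lie in $[1/2,3/2]$.

**The lower bound.** Fix a $k$-round procedure with budget $n$. We descend the tree by one level in each round. In round $j$, after seeing the constraints, we choose a child $v_j$ of $v_{j-1}$ and answer each feature $\phi$ by $P_{v_j}\phi$.

For a leaf $v$ below $v_j$, put $T_v=\sum_{i>j}h_{v_i}$. Then $\|T_v\|^2=q_j/4$, and the error of the answer is $|\langle\phi,T_v\rangle|$. Since $P_v\phi^2\ge\|\phi\|^2/2$, the answer is accurate for $P_v$ whenever

$$\langle\phi,T_v\rangle^2\le\frac{\ell\,\|\phi\|^2}{2n}.\tag{9}$$

Call a child of $v_{j-1}$ *spoiled* if (9) fails for some constraint of this round and some leaf below that child. Let $y=nq_j/2$.

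By Cauchy–Schwarz, constraints with $\ell\ge y$ spoil no child. By (3), at most $e^y$ constraints have $\ell<y$. Functions $T_v$ belonging to different children are orthogonal. Bessel's inequality therefore shows that one constraint spoils at most $y/\ell\le y$ children.

At most $ye^y<e^{2y}\le M_j$ children are spoiled, so we can choose $v_j$ unspoiled.

After $k$ rounds, every answer is accurate for both leaves below $v_k$. In part (a), their reward functions are at squared target distance $1/8$. Every output has loss at least $1/32$ for one of them. In part (b), their values differ by $1/2$, which gives loss at least $1/16$.

**The upper bound.** A member of the convex hull is given by a probability distribution on the leaves. Let $m_u$ be its mass below node $u$. For $u$ of depth $j$, the feature $\phi_u=2h_u$ satisfies

$$P\phi_u=p_jm_u/2,\qquad P\phi_u^2=p_j.$$

Start by retaining the root. In round $j$, ask for $\phi_u$ at every child $u$ of a retained node of depth $j-1$, at level

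$$\ell_j=\log M_j+\log\frac{k+1}{\alpha}.$$

Let $\hat m_u$ be $2/p_j$ times the answer. Retain the nodes with $\hat m_u\ge2\alpha$, keeping at most $1/\alpha$ of them. The $k+1$ rounds then satisfy (3).

By (8), $\ell_j\le\kappa n_0p_j$, where $\kappa=4+2\log((k+1)/\alpha)$. If $N\ge16\kappa n_0/\alpha^2$, accurate answers give

$$|\hat m_u-m_u|\le2\Big(\sqrt{\kappa n_0/N}+\kappa n_0/N\Big)\le\alpha .$$

Every node that passes the threshold has $m_u\ge\alpha$, so the cap of $1/\alpha$ never discards one. By induction on depth, every node with $m_u\ge3\alpha$ is retained.

Reset $\hat m_v=0$ on leaves that are not retained. Every leaf now satisfies $|\hat m_v-m_v|\le\min(3\alpha,m_v)$. The estimate $\frac12+\frac14\sum_v\hat m_vx_v$ of the target reward has loss

$$\tfrac1{16}\sum_v(\hat m_v-m_v)^2\le\tfrac{3\alpha}{16}.$$

This proves part (a). In part (b), each $m_u$ is $0$ or $1$. Since $\alpha\le1/3$, the procedure retains exactly the true leaf and so determines $V^\pi$. ∎

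## Appendix D: Proof of Theorem 3

In this appendix, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of the known law of $(x,a)$. Any two members of $\mathcal F$ are at distance at most $1/2$.

**A lower bound on $R^*$.** Let $\epsilon_N$ be the supremum of those $\epsilon\ge0$ for which there are $M\ge2$ and $z,f_1,\dots,f_M\in\mathcal F$ with

$$N\|f_i-z\|^2\le\log M,\qquad\|f_i-f_j\|_\star\ge\epsilon\quad(i\ne j).$$

Given such a family, replace each $f_i$ by $z+(f_i-z)/8$. Bernoulli laws with means $f,g\in[1/4,3/4]$ have KL divergence at most $\frac{16}3(f-g)^2$. Each new $N$-record law is therefore within KL divergence $\frac1{12}\log M$ of the law under $z$.

Every test of the index errs with average probability at least $1/4$. This follows from Fano's inequality when $M\ge3$ and from Pinsker's inequality when $M=2$. Hence

$$R^*(N)\ge\epsilon_N^2/1024.\tag{10}$$

We may assume $\epsilon_N<\infty$. Fix $\epsilon>\epsilon_N$. Two facts follow from the definition of $\epsilon_N$.

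1. For $z\in\mathcal F$ and an integer $t\ge1$, the set $\{f\in\mathcal F:N\|f-z\|^2\le t\}$ is covered by at most $e^t$ balls of $\|\cdot\|_\star$-radius $\epsilon$, with centers in $\mathcal F$. Indeed, it cannot contain $\lceil e^t\rceil$ points that are $\epsilon$-separated.
2. For $f,z\in\mathcal F$, we have $\|f-z\|_\star\le\epsilon\max(1,\sqrt N\|f-z\|)$. If $N\|f-z\|^2\le1$, apply the definition with $M=2$ and the midpoint as center. Otherwise, first shrink $f$ toward $z$.

Set

$$J=\lceil\log_2N\rceil,\qquad d=4+\log N,\qquad\rho=(4J+2+\sqrt{3d})\,\epsilon\le C\epsilon\log N.$$

**Lemma 4.** *For each $z\in\mathcal F$ there is a finite set $\mathcal U(z)\subset\mathcal F$ with the following properties.*

- *Every $u\in\mathcal U(z)$ has $N\|u-z\|^2\ge1$, and $\sum_{u\in\mathcal U(z)}e^{-16N\|u-z\|^2}\le1/N$.*
- *If $f\in\mathcal F$ and $\|f-z\|_\star>\rho$, then some $u\in\mathcal U(z)$ has $\langle f-z,u-z\rangle\ge\|u-z\|^2$.*

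*Proof.* Translate so that $z=0$. By fact 1, $\mathcal F$ is covered by at most $e^N$ convex cells

$$S_i=\{f\in\mathcal F:\|f-g_i\|_\star\le\epsilon\},\qquad g_i\in\mathcal F.$$

Call a cell *far* if $\|g_i\|_\star>\rho-\epsilon$. Every $f$ with $\|f\|_\star>\rho$ lies in a far cell.

*Claim.* For every nonempty collection $\mathcal B$ of far cells, there is $m\in\mathcal F$ with $N\|m\|^2\ge4$ such that the half-space $\{f:\langle f,m\rangle\ge\|m\|^2/2\}$ contains at least a fraction $2N^2e^{-4N\|m\|^2}$ of the cells in $\mathcal B$.

Given the claim, repeatedly choose such an $m$ and remove the cells its half-space contains. The successive fractions removed sum to at most the harmonic number of the initial count, which is at most $1+N$. Hence

$$\sum_me^{-4N\|m\|^2}\le\frac{1+N}{2N^2}\le\frac1N .$$

The points $u=m/2$ then have the required properties.

Suppose the claim fails for $\mathcal B$, and let $\mu$ be the uniform distribution on $\mathcal B$. For nonempty $E\subset\mathcal B$, the Minkowski average $K_E=|E|^{-1}\sum_{i\in E}S_i$ is a bounded convex subset of $\mathcal F$. Choose $m_E\in K_E$ so close in $L_2$ to the minimum-norm point of its closure that

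$$\langle y,m_E\rangle\ge\|m_E\|^2-1/N\qquad\text{for all }y\in K_E.$$

Suppose $N\|m_E\|^2\ge4$. The numbers $\inf_{f\in S_i}\langle f,m_E\rangle$, for $i\in E$, then have average at least $\frac34\|m_E\|^2$, and each is at most $1$. At least a fraction $\|m_E\|^2/4\ge1/N$ of them are at least $\|m_E\|^2/2$. Because the claim fails,

$$\mu(E)/N<2N^2e^{-4N\|m_E\|^2}.$$

Thus, whether or not $N\|m_E\|^2\ge4$,

$$t_E:=\max\big(1,\lceil N\|m_E\|^2\rceil\big)\le\tfrac14\log\frac1{\mu(E)}+d.\tag{11}$$

We construct successively coarser partitions of $\mathcal B$, starting from the partition into singletons. Fix the covers from fact 1 around $0$. At each stage, label a block $E$ by $t_E$ and by a ball containing $m_E$ in the cover for $t=t_E$. Merge all blocks that have the same label.

Let $h_s$ be the entropy under $\mu$ of the partition at stage $s$, so that $h_0\le N$. Give weight $e^{-2t}$ to each label whose first coordinate is $t$. These weights sum to at most $\sum_{t\ge1}e^{-t}<1$. Gibbs' inequality and (11) give

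$$h_{s+1}\le2\sum_E\mu(E)t_E\le h_s/2+2d,$$

where the sum is over the blocks at stage $s$. Hence $h_J\le1+4d$. By (11), some block $E^*$ at stage $J$ has $t_{E^*}\le3d$. Fact 2 gives $\|m_{E^*}\|_\star\le\epsilon\sqrt{3d}$.

Let $\bar g_E$ be the average of the centers $g_i$ over $i\in E$. Then $\|\bar g_E-m_E\|_\star\le\epsilon$. When several blocks merge, their averages all lie within $2\epsilon$ of one ball center, and so does the average of the merged block. Each merge therefore moves a block's average by at most $4\epsilon$. For any $i\in E^*$,

$$\|g_i\|_\star\le4J\epsilon+\epsilon+\epsilon\sqrt{3d}=\rho-\epsilon .$$

This contradicts the assumption that every cell in $\mathcal B$ is far. ∎

**A procedure with budget $2048N$.** Start at any $z\in\mathcal F$. In each round, for every $u\in\mathcal U(z)$, ask for the feature $(u-z)\,r$ at level $16N\|u-z\|^2$.

This feature has mean $\langle f,u-z\rangle$ and second moment at most $\|u-z\|^2$. By (1), an accurate answer determines $\langle f-z,u-z\rangle$ to within $\frac18\|u-z\|^2$.

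If some estimate is at least $\frac78\|u-z\|^2$, replace $z$ by that $u$. Otherwise, stop and output $z$. Stop in any case after $N$ rounds, so that (3) holds by Lemma 4.

With accurate answers, each replacement decreases $\|f-z\|^2$ by

$$2\langle f-z,u-z\rangle-\|u-z\|^2\ge\tfrac12\|u-z\|^2\ge\frac1{2N}.$$

There are therefore at most $N/2$ replacements, and the procedure stops because no estimate passes the threshold. At that point $\langle f-z,u-z\rangle<\|u-z\|^2$ for every $u\in\mathcal U(z)$. Lemma 4 gives $\|f-z\|_\star\le\rho$.

Thus $\mathcal R_\infty(2048N)\le C\epsilon^2\log^2N$. Letting $\epsilon$ decrease to $\epsilon_N$ and using (10) proves the first statement. The second follows from Theorem 1 with $A=3/2$. ∎
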